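# The Inverse Symmetric Eigenvalue Complementarity Problem for Almost All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the inverse Eigenvalue Complementarity Problem is studied for adjacency matrices. It is shown that almost all graphs are determined, among connected graphs, by their complementary eigenvalues. If $G$ is chosen uniformly from the graphs on $n$ labelled vertices, then with probability tending to one every connected graph, of any order, with the same set of complementary eigenvalues is isomorphic to $G$. It is enough to know the $n^C$ largest of these numbers to within $n^{-C}$, where $C$ is a large absolute constant. Neither multiplicities nor supports are needed. The proof rests on a joint anticoncentration estimate for the spectral radii of induced subgraphs of a random graph.

*2020 Mathematics Subject Classification.* Primary 05C50, 90C33; Secondary 05C80, 15A29.

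## 1. Introduction

Eigenvalues are often the only information available about a structure, and it is important to know whether they identify it. The eigenvalues of the adjacency matrix do not identify every graph. Van Dam and Haemers [6] suggested that they identify almost all graphs; see [12] for progress on this conjecture.

Given real matrices $A$ and $B$ of order $n$, with $B$ positive definite, the Eigenvalue Complementarity Problem reads

$$\text{(EiCP): Find }\lambda>0,\ x\ne0\text{ such that }\begin{cases}w=(\lambda B-A)x\\ w\ge0,\quad x\ge0\\ w^Tx=0.\end{cases}$$

Queiroz, Júdice and Humes [14] studied the symmetric case through the Rayleigh quotient. Following Seeger [16], they described the complete set of solutions in terms of principal submatrices. For symmetric $A$ and $B=I$ there can be $2^n-1$ values of $\lambda$, against $n$ classical eigenvalues. One may therefore hope that these values determine the matrix up to a permutation of the indices. Matrices with prescribed complementary eigenvalues were constructed numerically in [11].

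Fernandes, Júdice and Trevisan [9] raised the uniqueness question for the adjacency matrices of connected graphs. It has been answered positively for small orders and for special families, such as paths, cycles, stars and complete graphs [13]. The answer is negative for digraphs [4]. No earlier result seems to cover a positive proportion of all graphs.

This paper answers the question positively for almost all graphs (theorem 2). The competing graph is only assumed to be connected, and a polynomial number of approximate values is sufficient. No claim is made about all connected graphs.

The complementary eigenvalues of a graph are the spectral radii of its induced subgraphs. The difficulty is that they come without labels, so it is not known which subgraph produces which number. An algebraic approach is suggested by Tutte's theorem [17] that a graph with irreducible characteristic polynomial is reconstructible. That approach needs exact values, and the irreducibility theorem of [8] for random symmetric sign matrices assumes the extended Riemann hypothesis.

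The proof below is analytic and unconditional. It uses vertices of extreme degree as reference points, as in the labelling algorithm of Babai, Erdős and Selkow [1]. It also uses decoupling, which was applied to random symmetric matrices in [5] and to characteristic functions of subgraph counts in [2].

The paper is organized as follows. Section 2 introduces the complementary eigenvalues of a graph and states the main result. Section 3 describes how the spectral radius reacts to the deletion of vertices and the insertion of edges. In section 4 it is shown that the complementary eigenvalues of a random graph satisfy few approximate linear relations. This is used in section 5 to recover the labels and then the edges. Conclusions and open questions are given in section 6.

## 2. The Complementary Eigenvalues of a Graph

Let $G$ be a finite simple graph with adjacency matrix $A_G$ and spectral radius $\rho(G)$. A number $\mu$ is a *complementary eigenvalue* of $G$ if

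$$w=(A_G-\mu I)x\ge0,\qquad x\ge0,\qquad w^Tx=0$$

for some $x\neq0$. This is the symmetric (EiCP) with $B=I$, $A=\tau I-A_G$ and $\lambda=\tau-\mu$, for any $\tau>\rho(G)$. The distinct complementary eigenvalues are denoted by $\varrho_1(G)>\varrho_2(G)>\cdots$. For a proper subset $U$ of the vertices, put

$$F_G(U)=\rho(G-U).$$

**Proposition 1 (Fernandes, Júdice and Trevisan).** *The complementary eigenvalues of $G$ are the numbers $F_G(U)$.*

*Proof.* A solution $x$ is a positive eigenvector of the subgraph induced by its support, so $\mu$ is the spectral radius of that subgraph. Conversely, a nonnegative Perron vector of $G-U$, extended by zeros, is a solution. □

A property holds for *almost all* graphs if its probability tends to one when $G$ is uniformly distributed over the graphs on $\{1,\dots,n\}$ and $n\to\infty$. The main result is the following.

**Theorem 2.** *There is an absolute integer $C$ such that almost all graphs $G$ of order $n$ have the following properties. The graph $G$ is connected and has at least $n^C$ complementary eigenvalues. If $H$ is a connected graph, of any order, with at least $n^C$ complementary eigenvalues and*

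$$|\varrho_i(H)-\varrho_i(G)|\le n^{-C},\qquad i=1,\dots,n^C,$$

*then $H$ is isomorphic to $G$. In particular, $G$ is determined among connected graphs by its set of complementary eigenvalues.*

The connectedness of $H$ cannot be dropped, since adding an isolated vertex does not change this set.

From now on $A$ denotes an adjacency matrix, $e$ the vector of ones and $e^v$ a coordinate vector. The Euclidean norm of a vector is $|\cdot|$ and the spectral norm of a matrix is $\|\cdot\|$. Asymptotic estimates are uniform over the graphs and vertices considered, and may depend on integers declared fixed. A matrix is $O(\cdot)$ or $o(\cdot)$ when all its entries are.

Put $\omega=\sqrt{(n\log n)/2}$. The *excess* of a vertex of degree $d(v)$, and that of a set of vertices, are

$$\varepsilon(v)=1+\frac{d(v)-n/2}{\omega},\qquad \varepsilon(U)=\sum_{v\in U}\varepsilon(v).$$

The next facts are standard; see [10] for the first and [3, chapters 3 and 7] for the others.

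**Proposition 3.** *Let $s$ be fixed. Almost all graphs satisfy $\|A-\frac12ee^T\|\le2\sqrt n$, are connected, and have $-o(1)\le\varepsilon(v)\le2+o(1)$ for all $v$. Their $s$ vertices of least degree have excess $o(1)$.*

## 3. The Spectral Radius under Perturbation

Consider a graph with eigenvalues $\rho=\lambda_1>\lambda_2\ge\cdots$ and orthonormal eigenvectors $y^1,y^2,\dots$. Let $x=y^1\ge0$ and $\gamma=\rho-\lambda_2$, and define

$$R(t)=\sum_{i\ge2}\frac{y^i(y^i)^T}{t-\lambda_i},\qquad R=R(\rho),\qquad K=AR.$$

The identity $\frac1{t-\lambda}=\frac1t+\frac{\lambda}{t^2}+\frac{\lambda^2}{t^2(t-\lambda)}$ gives

$$R(t)=\frac{I-xx^T}{t}+\frac{A-\rho xx^T}{t^2}+\frac{AR(t)A}{t^2}.\tag{1}$$

The graph is called *gapped* if it has at most $2n$ vertices, $\rho\ge n/3$ and $\gamma\ge n/100$. Let $D$ be the complex disc $|t-\rho|\le n/200$.

**Lemma 4.** *For a gapped graph, $x=O(n^{-1/2})$, and for $t\in D$,*

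$$R(t)=t^{-1}I+O(n^{-2}),\qquad AR(t)=O(n^{-1}).$$

*Let $E$ be a complex matrix with $\|E^Tx\|_1\|x\|_\infty\le n/1000$ and $\|R(t)E\|_{\infty\to\infty}\le1/2$ on $D$. Then $A+E$ has exactly one eigenvalue $t$ in $D$. It is simple and satisfies*

$$t-\rho=x^TE\,(I-R(t)E)^{-1}x.\tag{2}$$

*Proof.* The rows of $A$ have norm at most $\sqrt{2n}$, and $\|R(t)\|\le200/n$ on $D$. The estimates follow from $\rho x=Ax$, from (1), and from $AR(t)=tR(t)-I+xx^T$.

Since $(tI-A)^{-1}=xx^T/(t-\rho)+R(t)$,

$$\det(tI-A-E)=\prod_{i\ge2}(t-\lambda_i)\,\det(I-R(t)E)\,\big[t-\rho-x^TE(I-R(t)E)^{-1}x\big].$$

Only the last factor can vanish in $D$. The right side of (2) has modulus at most $n/500$, so Rouché's theorem applies. □

**Deleting vertices.** Define $\widehat F$ by Möbius inversion, so that

$$F(U)=\sum_{W\subseteq U}\widehat F(W).\tag{3}$$

Write $\delta_v=\rho-F(\{v\})=-\widehat F(\{v\})$, and $J(u,v)=\widehat F(\{u,v\})$ for $u\ne v$.

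**Lemma 5.** *For a gapped graph and sets $W$ of fixed size, $\widehat F(W)=O(n^{1-|W|})$. Moreover,*

$$\delta_v=\rho x_v^2(1-K_{vv})+O(n^{-2}),\qquad J(u,v)=2\rho x_ux_vK_{uv}+O(n^{-2}).$$

*Proof.* Let $E=-A\operatorname{diag}(z)$, with $z$ supported on $W$. Lemma 4 applies on the polydisc $|z_v|\le c_0n$, for a small constant $c_0>0$. It gives an analytic function $t(z)=O(n)$. By Cauchy's estimates, its derivatives of order $j$ are $O(n^{1-j})$ on $[0,1]^W$.

If $z$ is the indicator of $U\subseteq W$, the eigenvalues of $A+E$ are those of $G-U$ together with zeros. None exceeds $\rho$, so $t(z)=F(U)$. Hence $\widehat F(W)$ is the integral over $[0,1]^W$ of the mixed derivative of $t$ in all the variables. This proves the first claim.

By (2), the Taylor expansion at zero begins with

$$t(z)=\rho-\rho\sum_vx_v^2z_v+\rho\sum_{u,v}x_ux_vK_{uv}z_uz_v+\cdots.$$

The third derivatives are $O(n^{-2})$, which gives the two formulas. □

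A graph is called *balanced* if its order lies between $n-n^{1/4}$ and $n$, its degrees are within $3\omega$ of $n/2$, and $\|A-\frac12ee^T\|\le3\sqrt n$.

**Lemma 6.** *For large $n$ a balanced graph is gapped. It has $\rho=n/2+O(\sqrt n)$ and $\lambda_i=O(\sqrt n)$ for $i\ge2$, and*

$$x_v=n^{-1/2}\Big(\frac{2d(v)}n+O(n^{-1/2})\Big),\qquad \delta_v=\frac12+\frac{2\omega}n\big(\varepsilon(v)-1+o(1)\big).$$

*Proof.* The eigenvalue estimates are Weyl's inequalities. The vector $\rho x$ is within $3\sqrt n$ of $\frac12(e^Tx)e$, so $|x-e/\sqrt n|=O(n^{-1/2})$. Thus $\rho x_v=(Ax)_v=d(v)/\sqrt n+O(1)$. Finally, $\delta_v=\rho x_v^2+O(1/n)$ by lemma 5. □

**Lemma 7.** *Suppose that a gapped graph has $\rho=n/2+o(n)$ and $\sum_v|x_v^2-1/n|=o(1)$. Then $\sum_v\delta_v\le\rho+\frac14+o(1)$. For a balanced graph, $\sum_v\delta_v=\rho+o(1)$.*

*Proof.* Since $K=O(1/n)$, lemma 5 gives $\sum_v\delta_v=\rho-\frac12\operatorname{tr}K+o(1)$. Since $A$ has trace zero,

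$$\operatorname{tr}K=-1+\sum_{i\ge2}\frac{\lambda_i^2}{\rho(\rho-\lambda_i)}.$$

The hypothesis implies $|x-e/\sqrt n|=o(1)$, whence $e^TAe=n\rho+o(n^2)$. Therefore $\sum_{i\ge2}\lambda_i^2=e^TAe-\rho^2=(1+o(1))\rho^2$.

In general $\rho-\lambda_i\le2\rho$, so $\operatorname{tr}K\ge-\frac12-o(1)$. A balanced graph satisfies the hypotheses and has $\rho-\lambda_i=(1+o(1))\rho$, so $\operatorname{tr}K=o(1)$. □

**Inserting edges.** For a power series $f=\sum_\alpha f_\alpha X^\alpha$, let $\|f\|_*=\sum_\alpha|f_\alpha|2^{|\alpha|}$. This norm is submultiplicative.

Fix $h\ge2$ and put $L=\lfloor n^{1/(8h)}\rfloor$. In a balanced graph $G_0$, take $L$ internally disjoint paths of length $h$ between two vertices $p$ and $q$, made of pairs that are not edges of $G_0$. For $X\in\{0,1\}^{L\times h}$, let $G_X$ be obtained by inserting the $i$-th pair of the $l$-th path whenever $X_{li}=1$. The variables $X_{1i},\dots,X_{Li}$ form the $i$-th *block*.

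**Lemma 8.** *One has*

$$\rho(G_X)=(2/n)^h\sum_{l=1}^L\prod_{i=1}^hX_{li}+g(X)+\mathcal E(X).$$

*Here $g$ is a sum of functions, each of which does not depend on some block, and $\mathcal E$ is a power series with $\|\mathcal E\|_*=O(n^{-h-1/12})$.*

*Proof.* Let $Y(\zeta)$ be the symmetric matrix with complex entries $\zeta_{li}$ at the $hL$ pairs and zeros elsewhere. Take $E=\frac n2Y$ with $|\zeta_{li}|\le c_0/(hL)$, for a small constant $c_0$. The moduli of the entries of $Y$ then add up to at most $2c_0$.

Lemma 4 applies, and (2) shows that $t-\rho=O(1)$. By lemmas 4 and 6,

$$\tfrac n2R(t)=I+O(n^{-1/3}),\qquad \tfrac n2xx^T=\tfrac12ee^T+O(n^{-1/3}).$$

Expanding (2) as a geometric series gives

$$t(\zeta)=\rho+\frac12\sum_{d\ge1}e^TY^de+\mathcal E_0(\zeta).$$

On the polydisc the series is $O(1)$, and $\mathcal E_0$ is analytic and $O(n^{-1/3})$. Also $\rho(G_X)=t(2X/n)$, because inserting $hL=o(n)$ edges keeps the spectral radius in $D$.

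Put into $g$ all monomials that miss a block. The remaining ones have degree at least $h$. Those of degree $h$ in the series count walks using one pair from each block. Such pairs form a walk only if they lie on the same path, and then they form two walks. This gives the main term.

There are at most $(hL)^d$ monomials of degree $d$. Cauchy's estimates and the substitution $\zeta=2X/n$ bound the norm of everything else by

$$O\big(n^{-1/3}(L^2/n)^h+(L^2/n)^{h+1}\big).$$

This is $O(n^{-h-1/12})$, since $L^{2h}\le n^{1/4}$. □

## 4. Linear Relations among Complementary Eigenvalues

Fix an integer $M$, and let $V_0$ be a set of at most $M$ vertices of $G$. A *form* on $V_0$ is an expression

$$\Phi=\sum_{U\subseteq V_0}c_UF_G(U)$$

with integer coefficients $|c_U|\le M$. Its *shadow* is the vector indexed by the sets $W\subseteq V_0$ with $|W|\le2$ whose entries are $\sum_{U\supseteq W}c_U$. Forms are called *independent* if their shadows are linearly independent. A form is *$j$-small* if $|\Phi|\le n^{-j}\log n$. Put

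$$\theta_j=\frac1{80}\sum_{h=2}^j\frac1h.$$

Then $\theta_2>0$ and $\theta_j\to\infty$.

Choose a set $Z\supseteq V_0$ of $\lfloor n^{1/4}\rfloor$ vertices. An assignment of edges to the pairs not contained in $Z$ is called *admissible* if some completion has $\|A-\frac12ee^T\|\le2\sqrt n$ and all degrees within $2\omega$ of $n/2$. For large $n$ every completion is then balanced, and remains so after any vertices of $V_0$ are deleted.

**Proposition 9.** *Fix $j\ge2$, and let $\Phi_1,\dots,\Phi_N$ be independent forms on $V_0$. Conditionally on any admissible assignment, the probability that all of them are $j$-small is $O(n^{-\theta_jN})$.*

*Proof.* All probabilities are conditional on the assignment. Let $\Phi=(\Phi_1,\dots,\Phi_N)$ and $\varphi(\xi)=\mathbb E\exp(\mathrm i\,\xi^T\Phi)$. For $2\le h\le j$ put $\alpha_h=1/(40h)$. It is first shown that, for some constant $c>0$,

$$|\varphi(\xi)|=O\big(\exp(-cn^{\alpha_h})\big)\quad\text{when}\quad n^{h-2\alpha_h}\le|\xi|\le n^{h-\alpha_h/2}.\tag{4}$$

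Write $\xi^T\Phi=\sum_Uc_U(\xi)F_G(U)$. For $W\subseteq V_0$ with $|W|\le2$, let

$$\beta_W=\sum_{U\cap W=\emptyset}c_U(\xi).$$

By inclusion and exclusion, $(\beta_W)$ is an invertible linear transform of the shadow of $\xi^T\Phi$. Only finitely many systems of coefficients are possible. Independence therefore gives a set $W$ for which $|\beta_W|/|\xi|$ lies between two positive constants.

Choose distinct $p,q\in Z$ with $\{p,q\}\cap V_0=W$. Join them by $L=\lfloor n^{5\alpha_h}\rfloor$ internally disjoint paths of length $h$, with interior vertices in $Z\setminus V_0$. Condition also on all pairs outside these paths.

If $U$ meets $W$, then $F_G(U)$ does not depend on the first block or does not depend on the last. Otherwise lemma 8 applies to $G-U$. Hence, apart from functions that miss a block,

$$\xi^T\Phi=\beta\sum_l\prod_iX_{li}+\mathcal E,\qquad \beta=(2/n)^h\beta_W,\qquad\|\mathcal E\|_*\le1.$$

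Take two independent copies $X^0,X^1$ of each block. Applying the Cauchy–Schwarz inequality once for each block gives

$$|\mathbb E\exp(\mathrm i\,\xi^T\Phi)|^{2^h}\le|\mathbb E\exp(\mathrm i\Delta)|,$$

where $\Delta$ is the alternating sum of $\xi^T\Phi$ over the $2^h$ choices of copies. Functions that miss a block cancel in this sum, so

$$\Delta=\beta\sum_l\eta_l+\mathcal E',\qquad\eta_l=\prod_i(X^1_{li}-X^0_{li}),\qquad\|\mathcal E'\|_*\le2^h.$$

The $\eta_l$ are independent, and

$$\kappa:=\mathbb E\exp(\mathrm i\beta\eta_l)=1-2^{-h}(1-\cos\beta)\in[\tfrac12,1].$$

A monomial $X^\alpha$ involves at most $|\alpha|$ paths. Therefore

$$\Big|\mathbb E\Big[X^\alpha\exp\Big(\mathrm i\beta\sum_l\eta_l\Big)\Big]\Big|\le2^{|\alpha|}\kappa^L.$$

Expanding $\exp(\mathrm i\mathcal E')$ in monomials yields

$$|\mathbb E\exp(\mathrm i\Delta)|\le\|\exp(\mathrm i\mathcal E')\|_*\,\kappa^L\le\exp(2^h)\,\kappa^L.$$

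In the range (4) one has $|\beta|\le1$ and $\beta^2L\ge c'n^{\alpha_h}$ for a constant $c'>0$. Averaging over the additional conditioning proves (4).

Now let $\Phi'$ be an independent copy of $\Phi$, and define the nondecreasing function

$$\psi(r)=\mathbb E\exp\Big(-\frac{|\Phi-\Phi'|^2}{2r^2}\Big)=\frac{r^N}{(2\pi)^{N/2}}\int|\varphi(\xi)|^2\exp\Big(-\frac{r^2|\xi|^2}{2}\Big)d\xi.$$

Put $r_h=n^{-h+\alpha_h}$ and $r_h'=n^{-h+2\alpha_h}$. In the integral for $\psi(r_h)$, the region $|\xi|\le1/r_h'$ contributes at most $2(r_h/r'_h)^N\psi(r_h')$. The range (4) and the Gaussian tail beyond it contribute less than any power of $1/n$. Thus

$$\psi(r_h)\le2n^{-\alpha_hN}\psi(r_h')+O(n^{-a})\quad\text{for every fixed }a.$$

Since $r_h'\le r_{h-1}$ for $h\ge3$ and $\psi\le1$, induction gives $\psi(r_j)=O(n^{-2\theta_jN})$.

If all the forms are $j$-small, then $|\Phi|\le r_j$. The result follows from

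$$\mathbb P(|\Phi|\le r_j)^2\le\mathbb P(|\Phi-\Phi'|\le2r_j)\le\exp(2)\,\psi(r_j).\qquad\square$$

This estimate can be made to hold for all sets of vertices at once. The cost of choosing a vertex is measured by its excess.

**Proposition 10.** *Fix $M$ and $j\ge2$. Almost all graphs have the following property. Whenever $N\ge1$ independent forms on a set $V_0$ of at most $M$ vertices are $j$-small,*

$$\theta_jN\le2\varepsilon(V_0)+1.$$

*Proof.* Fix $\nu=|V_0|$, the number $N$ and the coefficients; there are boundedly many possibilities. Put $a=(\theta_jN-1)/2$. For each of the at most $n^\nu$ choices of an ordered set $V_0$, fix a set $Z$ as above.

Let $\Sigma$ be the number of edges from $V_0$ to the complement of $Z$, minus its mean. If $\varepsilon(V_0)<a$, then $\Sigma\le\omega(a-\nu+o(1))$. This last event depends only on the pairs not contained in $Z$. The exponential Markov inequality with parameter $u=2(\log n)/\omega$ bounds its probability by

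$$\exp\big(u\omega(a-\nu+o(1))+\nu nu^2/8\big)=n^{2a-\nu+o(1)}.$$

By proposition 3, for almost all graphs the assignment is admissible for every $Z$. By proposition 9, the probability that some $V_0$ violates the claim with an admissible assignment is at most

$$n^\nu\,n^{2a-\nu+o(1)}\,n^{-\theta_jN}=n^{-1+o(1)}.\qquad\square$$

**Corollary 11.** *Fix $r$. For almost all graphs the numbers $F_G(U)$ with $|U|\le r$ are distinct, satisfy $F_G(U)=\rho(G)-|U|/2+o(1)$, and are the largest complementary eigenvalues.*

*Proof.* The estimate follows from (3) and lemmas 5 and 6, and it also holds for $|U|=r+1$. Since $F_G$ is nonincreasing, larger sets give smaller values.

If $U\ne U'$, the form $F_G(U)-F_G(U')$ has a nonzero shadow, and $\varepsilon(U\cup U')\le4r+o(1)$. By proposition 10 it is not $j$-small when $\theta_j>8r+2$. □

## 5. The Inverse Problem

Fix $k\ge3$ with $\theta_{k-1}\ge9$, and put $C=k+2$. Let $G$ satisfy propositions 3 and 10 and corollary 11 for the finitely many parameter values used below, all of which depend only on $k$. Corollary 11 with $r=k+3$ shows that $G$ has at least $n^C$ complementary eigenvalues.

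Let $H$ satisfy the hypotheses of theorem 2. The rest of the argument is deterministic, and $n$ is assumed large.

**The order and the spectral gap.** Nothing is known at first about the size or shape of $H$. The first $n+1$ values give the following information.

**Proposition 12.** *The graph $H$ is gapped and has order $n$. All its vertices satisfy $\delta_v=\frac12+o(1)$ and $x_v=(1+o(1))n^{-1/2}$.*

*Proof.* Unmarked symbols refer to $H$, and $m$ is its order. One has $\rho=n/2+o(n)$. Since $H$ is connected, every $\delta_v$ is positive, so

$$\delta_v\ge\varrho_1(H)-\varrho_2(H)=\tfrac12-o(1).$$

The vector $y=x-(x_v/R_{vv})Re^v$ vanishes at $v$. It satisfies $|y|\ge1$ and $y^T(\rho I-A)y=x_v^2/R_{vv}$. Hence $\delta_v\le x_v^2/R_{vv}$. Let $Q=ARA/\rho^2$, which is positive semidefinite. By (1),

$$x_v^2\ge\delta_v\Big(\frac{1-2x_v^2}{\rho}+Q_{vv}\Big).$$

It follows that $x_v^2\ge(1-o(1))/n$, and so $m\le(1+o(1))n$. Then $x_v^2\le m/\rho^2\le(4+o(1))/n$. Summing over $v$ gives

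$$1\ge\Big(1-\frac{8+o(1)}n\Big)\frac1\rho\sum_v\delta_v+\Big(\frac12-o(1)\Big)\operatorname{tr}Q.\tag{5}$$

Note also that

$$\operatorname{tr}Q\ge\frac{\lambda_2^2}{\rho^2\gamma}\ge\frac{0.9}{\gamma}\quad\text{if }\gamma\le n/100.\tag{6}$$

Interlacing gives $\lambda_2\le\|A-\frac12ee^T\|\le m/2$. If $\gamma$ stayed bounded along a sequence of pairs $(G,H)$, then $m\ge n-o(n)$. The first term in (5) would be at least $1-o(1)$, contradicting (6). Thus $\gamma\to\infty$. Consequently $Q_{vv}\le m/(\gamma\rho^2)=o(1/n)$, and (1) gives $R=\rho^{-1}I+o(1/n)$.

It is shown next that deleting two vertices $u,v$ lowers $\rho$ by at least $1-o(1)$. Write a unit Perron vector of $H-\{u,v\}$, extended by zeros, as $\alpha x+z$ with $z\perp x$. The decrease is $\sigma=z^T(\rho I-A)z\ge\gamma|z|^2$. If $\sigma\le1$, then $\alpha^2=1-o(1)$. With $f=e^u+e^v$, the Cauchy–Schwarz inequality gives

$$\alpha^2(x_u+x_v)^2=(f^Tz)^2\le(f^TRf)\,\sigma.$$

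The left side is at least $(4-o(1))/n$, and $f^TRf=(4+o(1))/n$. So $\sigma\ge1-o(1)$ in all cases.

The values $\varrho_2(H),\dots,\varrho_{n+1}(H)$ are all $\rho-\frac12+o(1)$. They must therefore come from the deletion of $n$ distinct single vertices. Hence $m\ge n$, and lemma 7 applied to $G$ gives

$$\sum_v\delta_v\ge\rho+(m-n)\big(\tfrac12-o(1)\big)-o(1).\tag{7}$$

By (5) and (7), $\operatorname{tr}Q\le17/n$. By (6), $\gamma>n/100$, so $H$ is gapped.

Since $m\ge n$ and every $x_v^2\ge(1-o(1))/n$, one has $\sum_v|x_v^2-1/n|=o(1)$. Lemma 7 now applies to $H$, and with (7) it forces $m=n$. Thus every $\delta_v$ is $\frac12+o(1)$, and lemma 5 gives the estimate for $x_v$. □

**Lemma 13.** *There is a size-preserving bijection $\pi$, from the sets of at most $k+2$ vertices of $H$ to those of $G$, such that*

$$|F_H(U)-F_G(\pi(U))|\le n^{-C}.\tag{8}$$

*If the vertices are identified so that $\pi(\{v\})=\{v\}$, and excesses are computed in $G$, then $\varepsilon(\pi(U))=\varepsilon(U)+o(1)$.*

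*Proof.* By (3), lemma 5 and proposition 12, $F_H(U)=\rho(G)-|U|/2+o(1)$ for $|U|\le k+3$. Larger sets give values no larger than their subsets do.

There are at most $n^C$ sets of size at most $k+2$. If $\varrho_i(G)=F_G(U')$ for such a set, then $\varrho_i(H)=F_H(U)$ for some $U$ with $|U|=|U'|$. Different indices give different sets, so counting yields the bijection.

In both graphs $F(U)=\rho-\sum_{v\in U}\delta_v+O(1/n)$. Hence the sums of $\delta_v(G)$ over $U$ and over $\pi(U)$ differ by $O(1/n)$. Lemma 6 gives the last claim. □

**Recovering the labels.** It is not yet known that $\pi$ respects inclusion. The aim is to find enough sets on which it does.

A *grid of width $\ell$* is a product $\Lambda_1\times\cdots\times\Lambda_k$ of disjoint sets of $\ell$ vertices, called its classes. A point $S$ of a grid is also regarded as a set of $k$ vertices. Subgrids are obtained by shrinking the classes.

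**Lemma 14.** *For all $r$ and $\ell$ there is an $\ell'$ with the following property. Given functions $u_1,\dots,u_r$ on a grid of width $\ell'$, there is a subgrid of width $\ell$ on which:*

*(a) for each $i$ there is a set $P_i\subseteq\{1,\dots,k\}$ such that $u_i(S)=u_i(S')$ if and only if $S$ and $S'$ agree in the coordinates $P_i$;*

*(b) any two of the functions either coincide or have disjoint ranges.*

*Proof.* Both properties pass to subgrids, so they can be obtained one function or one pair at a time. For one function, (a) is Rado's canonical partition theorem for products [15].

For (b), use the theorem of Erdős [7] that a subset of fixed positive density in a sufficiently wide grid contains a subgrid of prescribed width. If $u_i=u_{i'}$ on half of the grid, apply it to that half. Otherwise colour the values red or blue at random. For some colouring, $u_i(S)$ is red and $u_{i'}(S)$ is blue on an eighth of the grid. Apply the theorem to those points. □

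Fix a base point $S^0$ of a grid of width $\ell$, and a set $P$ of coordinates. There are $(\ell-1)^{|P|}$ points $S$ that differ from $S^0$ exactly in $P$. For each of them and a function $f$ on the grid, put

$$\Delta_Sf=\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}f(S^{P'}),$$

where $S^{P'}$ agrees with $S$ on $P'$ and with $S^0$ elsewhere. The point $S$ occurs in $\Delta_S$ and in none of the other differences.

Let $T$ be a set of at most two vertices outside the grid. When $F_H$ is expanded by (3), only sets $W$ that meet every class indexed by $P$ survive in $\Delta_S$. Lemma 5 and (8) therefore give

$$\Delta_S\,F_G(\pi(\,\cdot\cup T))=O(n^{1-|P|}),\tag{9}$$

$$\Delta_S\big[F_G(\pi(\,\cdot\cup T))-F_G(\pi(\,\cdot\,))\big]=O(n^{-|P|}).\tag{10}$$

In (10) the surviving sets must also meet $T$. The left sides of (9) and (10) are forms.

Choose $\ell_0$ so that, for all $\ell\ge\ell_0$ and $1\le p<k$,

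$$9(\ell-1)^k>8\ell^k+2,\qquad\theta_2(\ell-1)^{p+1}>10(k+2)\ell^p.\tag{11}$$

**Lemma 15.** *Consider a grid of fixed width $\ell\ge\ell_0$ that avoids $T$ and whose vertices have excess $o(1)$. Suppose that*

$$\pi(S\cup T)=\{u_1(S),\dots,u_{k+|T|}(S)\},$$

*where the $u_i$ satisfy (a) and (b). Then every coordinate belongs to some $P_i$, and every $P_i$ has at most one element.*

*Proof.* The first claim holds because $\pi$ is injective. The functions $u_i$ take different values at each point, so by (b) their ranges are disjoint. Let $P_i$ have the largest size $p$, and let $V_0$ be the union of the ranges.

Suppose that $p=k$. Take the $(\ell-1)^k$ forms (9) with $P=\{1,\dots,k\}$. They are $(k-1)$-small. The shadow entry at $\{u_i(S)\}$ is $1$ for $\Delta_S$ and $0$ for the others, so they are independent.

By lemma 13, each set $\pi(S\cup T)$ has excess at most $4+o(1)$. No vertex has excess below $-o(1)$, so $\varepsilon(V_0)\le4\ell^k+o(1)$. Proposition 10 now contradicts the first inequality in (11).

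Suppose that $2\le p<k$. Some $P_{i'}$ is not contained in $P_i$. Take the forms (9) with $P=P_i\cup P_{i'}$. There are at least $(\ell-1)^{p+1}$ of them, and they are $2$-small because $|P|\ge3$. The shadow entries at the pairs $\{u_i(S),u_{i'}(S)\}$ show that they are independent.

The set $V_0$ has at most $(k+2)\ell^p$ vertices, each of excess at most $2+o(1)$. Proposition 10 now contradicts the second inequality in (11). □

For $i=0,1,2,3$, let $\ell_{i+1}=\ell'+2$, where $\ell'$ is given by lemma 14 for $r=2k+2$ and $\ell=\ell_i$.

Form a sufficiently wide grid from vertices of least degree in $G$. Apply lemmas 14 and 15, with $T=\emptyset$, to any enumeration of the sets $\pi(S)$. Each of the $k$ functions then depends on exactly one coordinate. This produces a grid $\Gamma$ of width $\ell_4$ and an injective map $b$ on its vertices such that

$$\pi(S)=b(S)\qquad\text{for all }S\in\Gamma.$$

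By lemma 13, all vertices $b(a)$ have excess $o(1)$.

A set $T'$ is said to *represent* $T$ on a subgrid of $\Gamma$ if the subgrid avoids $T$, $|T'|=|T|$, and $\pi(S\cup T)=b(S)\cup T'$ at all its points. The union is then necessarily disjoint.

**Lemma 16.** *Let $|T|\le2$ and $0\le i\le3$. Every subgrid of $\Gamma$ of width $\ell_{i+1}$ contains a subgrid of width $\ell_i$ on which some set represents $T$.*

*Proof.* Remove $T$ from the classes. Apply lemma 14 to an enumeration of $\pi(S\cup T)$ together with the $k$ functions $S\mapsto b(S_h)$. Put $\ell=\ell_i$. By lemma 15, each function in the enumeration depends on at most one coordinate, and all coordinates occur.

Suppose that one of them, $u$, depends on coordinate $h$ and is not $b(S_h)$. By (b), its range is disjoint from every $b(S)$. Choose another function $u'$ in the enumeration that depends on a coordinate $h'\ne h$.

The $(\ell-1)^2$ forms (10) with $P=\{h,h'\}$ are $2$-small. The shadow entries at the pairs $\{u(S),u'(S)\}$ show that they are independent. They involve at most $(2k+2)\ell$ vertices. Proposition 10 contradicts (11) with $p=1$.

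So the nonconstant functions are exactly the $b(S_h)$, and the constant ones form $T'$. □

Let $T'$ represent $T$ on a subgrid, and let $a,a^0$ be in the same class of it. By (8),

$$F_H(S\cup T)-F_H(S)=F_G(b(S)\cup T')-F_G(b(S))+O(n^{-C}).$$

Subtract this identity at two points that differ only by exchanging $a$ and $a^0$. By (3) and lemma 5,

$$\sum_{v\in T}\big[J_H(v,a)-J_H(v,a^0)\big]=\sum_{w\in T'}\big[J_G(w,b(a))-J_G(w,b(a^0))\big]+O(n^{-2}).\tag{12}$$

The next lemma shows that these relations identify $T'$.

**Lemma 17.** *Let $\Lambda$ be a set of $\ell_0$ vertices of $\Gamma$. Let $(c_w)$ be an integer vector that vanishes on $b(\Lambda)$ and has $\sum_w|c_w|\le4$. If*

$$\sum_wc_w\big[J_G(w,b(a))-J_G(w,b(a^0))\big]=O(n^{-2})$$

*for all $a,a^0\in\Lambda$, then $c=0$.*

*Proof.* Fix $a^0$. The left sides are $\ell_0-1$ forms, all $2$-small. The shadow of $J_G(w,w')$ is the coordinate vector of the pair $\{w,w'\}$. Hence the forms are independent if $c\ne0$.

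They involve at most four vertices outside $b(\Lambda)$, so the total excess is at most $8+o(1)$. Proposition 10 gives $\theta_2(\ell_0-1)\le18$, contrary to (11). □

**Proposition 18.** *There is a bijection $v\mapsto v'$ from the vertices of $H$ to those of $G$ such that*

$$J_H(u,v)=J_G(u',v')+O(n^{-2})\qquad\text{for all }u\ne v.$$

*Proof.* Call $v'$ a partner of $v$ if $\{v'\}$ represents $\{v\}$ on some subgrid of width $\ell_1$. A partner exists by lemma 16.

Suppose that $v'$ and $v''$ are partners of $v$, on two possibly different subgrids. Form a new subgrid from the first class of the former and the other classes of the latter. By lemma 16, some $\{v'''\}$ represents $\{v\}$ on a subgrid of it of width $\ell_0$. Comparing (12) on the first class and using lemma 17 gives $v'=v'''$. The second class gives $v''=v'''$. So the partner is unique.

Now let $u\ne v$. Apply lemma 16 successively to $\{u\}$, $\{v\}$ and $\{u,v\}$. This gives a subgrid of width $\ell_1$ on which these sets are represented by $\{u'\}$, $\{v'\}$ and some $T'$.

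The left side of (12) is additive in $T$. Lemma 17 therefore shows that the indicator vector of $T'$ is $e^{u'}+e^{v'}$. Hence $u'\ne v'$ and $T'=\{u',v'\}$. The partner map is injective, and so it is a bijection.

For a point $S$ of this subgrid, (3) and lemma 5 give

$$F_H(S\cup\{u,v\})-F_H(S\cup\{u\})-F_H(S\cup\{v\})+F_H(S)=J_H(u,v)+O(n^{-2}).$$

The same formula holds in $G$ for $b(S)$, $u'$ and $v'$. By (8), the two left sides differ by $O(n^{-C})$. □

**Recovering the edges.** It remains to pass from the numbers $J(u,v)$ to the adjacency matrix.

*Proof of theorem 2.* Relabel $H$ by the bijection of proposition 18. In both graphs, $2\rho x_ux_v=1+o(1)$ and $K=O(1/n)$. By lemma 5 and proposition 18, the matrix $K_H-K_G$ has off-diagonal entries $o(1/n)$. Its diagonal entries are $O(1/n)$, so its absolute row and column sums are $o(1)$.

For each graph put $\Theta=A/\rho-xx^T$. Evaluation on the eigenvectors shows that $(I+K)^{-1}=I-\Theta$. Therefore

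$$\Theta_H-\Theta_G=(I-\Theta_G)(K_H-K_G)(I-\Theta_H).$$

Since $\Theta_G$ and $\Theta_H$ are $O(1/n)$, the off-diagonal entries of the right side are $o(1/n)$. On the other hand, in both graphs

$$\Theta_{uv}=\frac2n\Big(A_{uv}-\frac12+o(1)\Big).$$

Thus $(A_H)_{uv}-(A_G)_{uv}=o(1)$ uniformly for $u\ne v$. These differences are integers, so $A_H=A_G$ for large $n$. □

## 6. Conclusions and Future Work

It has been shown that the complementary eigenvalues determine almost every graph among all connected graphs. A polynomial number of them, each given to $O(\log n)$ digits, is sufficient. Corollary 11 also shows that, for every fixed $r$, almost all graphs have more than $n^r$ complementary eigenvalues.

The constant $C$ obtained here is very large, because $\theta_j$ grows only logarithmically, and the proof does not give a practical reconstruction method. It would be interesting to find the least admissible $C$, and to treat sparse random graphs and symmetric matrices with entries of both signs. Another open question is whether almost all graphs have $(1-o(1))2^n$ complementary eigenvalues, so that the upper bound for the symmetric (EiCP) with $B=I$ is typically attained to first order.
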